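\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=27mm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KL}{\mathcal{K}}

\title{A Short Derivation of Bayesian Generalization Error in Linear Concept Bottleneck and Multitask Networks by Gaussian Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A concept bottleneck model (CBM) explains a neural network through observed concepts in its hidden layer, whereas a multitask formulation appends the concepts to the output.
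The Bayesian generalization error and the free energy of either model are governed by a real log canonical threshold and its multiplicity.
Hayashi and Sawada gave formulas for these constants in three-layered linear networks, relying in the multitask case on the theorem of Aoyagi and Watanabe for reduced rank regression.
We give a short proof that includes a proof of the latter theorem.
One step of Gaussian elimination splits the relevant volume into the volume for a smaller network and an elementary factor.
The threshold and the multiplicity follow together by induction, with no singular value density, polyhedral estimate, or integer minimization.
We also determine the threshold of CBM for every true parameter.
The formula of Hayashi and Sawada for CBM holds exactly when the true concept weights have full row rank, a hypothesis absent from its original statement.
\end{abstract}

\section{Introduction}
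\label{sec:Intro}
One way to make a neural network interpretable is to train it on human-specified concepts as well as on outputs.
The concept bottleneck model (CBM) \cite{Koh} ties the last hidden layer to the concepts.
The multitask formulation (Multitask) \cite{Xu} leaves that layer free and predicts concepts and outputs side by side.

Such models can be singular, so counting parameters does not tell us how they generalize.
By Watanabe's theory \cite{Watanabe}, the Bayesian generalization error $G_n$ and the free energy $F_n$ for a sample of size $n$ satisfy
\begin{equation}
\label{eq:watanabe}
\mathbb{E}[G_n]=\frac{\lambda}{n}+o\Bigl(\frac1n\Bigr),\qquad
F_n=nS_n+\lambda\log n-(m-1)\log\log n+O_p(1).
\end{equation}
Here $S_n$ is the empirical entropy, $\lambda$ is the real log canonical threshold (RLCT), and $m$ is its multiplicity.

Hayashi and Sawada \cite{HS} state two Main Theorems, which give $(\lambda,m)$ for CBM and Multitask in the three-layered linear case.
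The difficult one concerns Multitask.
They deduce it from the formula for reduced rank regression, which Aoyagi and Watanabe \cite{AW} proved by recursive blow-ups.
Aoyagi \cite{Aoyagi24} extended that method to deep linear networks, and Pepin Lehalleur and Rim\'anyi \cite{LR} used her formula to identify $2\lambda$ with a codimension.
The simplest earlier proof that we know of, and the closest to ours, is the real-variable proof of Treisman \cite[Sections 3 and 4.4]{Treisman}.
It estimates a volume through the joint density of singular values and a Laplace integral over a polyhedral cone.
Treisman also reports an independent computation of a similar kind, proposed as a solution of problem O70 on the MAIS list.
When the true matrix is zero, the question is closely related to small-ball estimates for products of Gaussian matrices; see Yang and Belfiore \cite{YB} and Tian \cite{Tian}.

In this paper, we derive the RLCTs and multiplicities of both models from their definitions.
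For Multitask, we obtain all cases of the theorem from one change of variables and one integral of a power of a real variable.
Elimination with pivoting is classical \cite{GVL}, and elimination steps already occur within the blow-ups of \cite{AW}.
Our observation is that \emph{if the Schur complement is not rescaled by the pivot, the variables separate}.
The volume is then a product, up to constant factors, and its factors can be evaluated one at a time.
For CBM, the statement in \cite{HS} is false without a rank hypothesis.
We prove a formula valid for every rank, which gives that statement in all cases where it is true.

Section \ref{sec:Bayes} recalls the Bayesian framework.
Section \ref{sec:Main} states the Main Theorems, and section \ref{sec:Expansion} extends them to categorical data.
Section \ref{sec:Discuss} compares the proofs and the models, and section \ref{sec:Conclusion} concludes.
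Appendix \ref{sec:Singular} shows how a volume determines $(\lambda,m)$, and appendix \ref{sec:Proof} contains the remaining proofs.

\section{Framework of Bayesian Inference}
\label{sec:Bayes}
Let $X_1,\ldots,X_n$ be drawn independently from a density $q$.
Take a model $p(\cdot|w)$ and a smooth positive prior $\varphi$ on a compact set $\W\subset\mathbb{R}^d$.
The free energy is
\[
F_n=-\log\int_\W\varphi(w)\prod_{i=1}^n p(X_i|w)\,dw,
\]
and $G_n$ is the Kullback--Leibler (KL) divergence from $q$ to the posterior average of $p(\cdot|w)$.
Write $\KL(w)$ for the KL divergence from $q$ to $p(\cdot|w)$.

\begin{defi}[RLCT]
\label{def:rlct}
Consider the meromorphic continuation to $\mathbb{C}$ of
\[
\zeta(z)=\int_\W\KL(w)^z\,dw\qquad(\mathrm{Re}\,z>0).
\]
If its largest pole is $-\lambda$ and has order $m$, then $\lambda$ is the RLCT and $m$ is the multiplicity.
\end{defi}

As in \cite{HS}, the existence of the continuation, with poles on the negative real axis, is part of the setting.
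It holds when $\KL$ is analytic and $\W$ is defined by finitely many analytic inequalities \cite{Atiyah,Watanabe}.
We need it only in order to speak of poles.

The parameter set is assumed in \cite{HS} to be sufficiently wide.
The precise form of this assumption that we use is that \emph{the true parameter is an interior point of $\W$}.

\section{Main Theorems}
\label{sec:Main}
Let $x\in\mathbb{R}^N$ be the input, $c\in\mathbb{R}^K$ the concept, and $y\in\mathbb{R}^M$ the output, where $N,K,M\geq1$.
The input has a fixed density $q'$, and we assume throughout that $\mathscr{X}=\int xx^{\top}q'(x)\,dx$ is finite and positive definite.
We write $\mathrm{M}(I,J)$ for the space of real $I\times J$ matrices, $\lVert\cdot\rVert$ for the Euclidean or Frobenius norm, and $[\,\cdot\,;\,\cdot\,]$ for vertical concatenation.
The two models are those of \cite{HS}.

\begin{defi}[CBM]
Fix $\gamma>0$. For $(A,B)\in\mathrm{M}(M,K)\times\mathrm{M}(K,N)$, let
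\[
p_1(y,c|A,B,x)\propto\exp\Bigl(-\frac12\lVert y-ABx\rVert^2-\frac\gamma2\lVert c-Bx\rVert^2\Bigr).
\]
The data are generated by a true parameter $(A_0,B_0)$.
\end{defi}

\begin{defi}[Multitask]
Put $P=M+K$ and let $H\geq1$. For $(U,V)\in\mathrm{M}(P,H)\times\mathrm{M}(H,N)$, let
\[
p_2(y,c|U,V,x)\propto\exp\Bigl(-\frac12\lVert[y;c]-UVx\rVert^2\Bigr).
\]
The data are generated by $(U_0,V_0)\in\mathrm{M}(P,H_0)\times\mathrm{M}(H_0,N)$, where $H_0=\rank U_0V_0\leq H$.
We regard this pair as a parameter of the model by appending $H-H_0$ hidden units with zero weights.
\end{defi}

Let $K_i$ be the KL divergence of the model $p_i$, averaged over $x$.
Let $\lambda_i$ and $m_i$ be its RLCT and multiplicity.

\begin{thm}[Main Theorem 1]
\label{thm:cbm}
For CBM,
\[
\lambda_1=\frac12(M\rank B_0+NK),\qquad m_1=1.
\]
The model is regular, in the sense that $K_1$ has a unique zero and a positive definite Hessian there, if and only if $\rank B_0=K$.
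In that case, and only then, $\lambda_1=(M+N)K/2$.
\end{thm}

Theorem 3.1 of \cite{HS} asserts regularity and $\lambda_1=(M+N)K/2$ with no condition on $B_0$.
Its proof infers $A=A_0$ from $AB_0=A_0B_0$, which requires $\rank B_0=K$.
For a counterexample, take $M=N=K=1$, $\mathscr{X}=1$, and $A_0=B_0=0$.
Then $K_1=B^2(A^2+\gamma)/2$, whose RLCT is $1/2$ rather than $1$.

The next theorem is Theorem 3.2 of \cite{HS}, preceded by a single formula that covers all of its cases.

\begin{thm}[Main Theorem 2]
\label{thm:multi}
Let $\D=\{H+N+1-2j\mid j\in\mathbb{Z},\ H_0<j\leq\min(H,N)\}$. For Multitask,
\begin{equation}
\label{eq:sum}
2\lambda_2=H_0(P+N-H_0)+\sum_{k\in\D}\min(P-H_0,k),\qquad
m_2=\begin{cases}2&(P-H_0\in\D),\\1&(\text{otherwise}).\end{cases}
\end{equation}
Explicitly, with $P=M+K$, the following hold.
\begin{enumerate}
\item Suppose $P+H_0\leq N+H$, $N+H_0\leq P+H$, and $H+H_0\leq N+P$.
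Let $\delta=0$ if $N+P+H+H_0$ is even and $\delta=1$ if it is odd. Then
\[
\lambda_2=\frac18\{2(H+H_0)(N+P)-(N-P)^2-(H+H_0)^2+\delta\},\qquad m_2=1+\delta.
\]
\item If $N+H<P+H_0$, then $\lambda_2=\frac12\{HN+H_0(P-H)\}$ and $m_2=1$.
\item If $P+H<N+H_0$, then $\lambda_2=\frac12\{HP+H_0(N-H)\}$ and $m_2=1$.
\item If $N+P<H+H_0$, then $\lambda_2=\frac12NP$ and $m_2=1$.
\end{enumerate}
\end{thm}

The complete proofs are in appendix \ref{sec:Proof}. The idea is as follows.

\begin{proof}[Sketch of Proof of Theorem \ref{thm:multi}]
We estimate the volume of the parameters with $K_2\leq\eps^2$.
Suppose first that $H_0=0$.
Use the entry $t$ of $V$ with the largest absolute value to clear its row and column, and absorb the row operations into $U$.
Up to constants, the condition $\lVert UV\rVert\leq\eps$ becomes
\[
\lVert tu\rVert\leq\eps\quad\text{and}\quad\lVert U'V'\rVert\leq\eps,
\]
where $u\in\mathbb{R}^P$ and the network $(U',V')$ has one fewer hidden unit and one fewer input.
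The two conditions share no variable, and the Jacobian is $|t|^{k-1}$ with $k=H+N-1$.
The first condition contributes $\eps^{\min(P,k)}$, times a logarithm if $P=k$.
Repeating the step makes $k$ run through $\D$.
If $H_0>0$, the same substitution applies with $t$ bounded away from zero. It contributes $\eps^{P+N-1}$ and lowers each of $P,H,N,H_0$ by one.
\end{proof}

\section{Expansion of Main Theorems}
\label{sec:Expansion}
Section 4 of \cite{HS} also allows discrete observations.
Each concept is then Gaussian or Bernoulli, and the output consists of Gaussian coordinates and at most one categorical block with two or more classes.
The network supplies the means of the Gaussian variables and the logits of the others.
The density of a concept may be raised to a fixed positive power, such as $\gamma$, and renormalized.

\begin{thm}[Expansion of Theorems \ref{thm:cbm} and \ref{thm:multi}]
\label{thm:expand}
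For these models, let $H_0$ be the least number of hidden units with which Multitask realizes the true distribution, and let $(U_0,V_0)$ be such a realization.
Then the formulas for $(\lambda_1,m_1)$ and $(\lambda_2,m_2)$ remain valid, with $M$ replaced by $M-1$ when the output has a categorical block.
\end{thm}

For Gaussian observations, this definition of $H_0$ agrees with the earlier one.
For a categorical block it removes an ambiguity, because adding one linear function of $x$ to all its logits preserves the distribution but may change the rank of the weight matrix.

\section{Discussion}
\label{sec:Discuss}
We first compare the proofs of the formula in Theorem \ref{thm:multi}.
In the blow-ups of \cite{AW}, the remaining block is divided by the pivot at each step.
The pivots accumulate in nested monomials, and the answer is the minimum of a quadratic function over a range of integers.
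The real-variable proof in \cite{Treisman} starts with a local normal form that removes the true rank.
It then uses the joint density of singular values, bounds the Vandermonde factor from both sides, and estimates a Laplace integral over the cone of ordered exponents by a theorem on weak sharp minima.
This leads to the same kind of integer minimization.
A comparison between the points of the zero set then gives the global threshold.

Lemma \ref{lem:key} replaces all of these steps.
Its Jacobian is triangular, and successive pivots are never compared with each other, so neither a Vandermonde factor nor a cone appears.
The substitution that treats rank zero also removes the true rank.
The upper bound holds on the whole of $\W$, so the points of the zero set need not be classified.
Multiplicity two arises from an integral $\int dt/t$, which can occur for at most one pivot because their exponents are distinct.

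The argument has limits.
It estimates the volume only up to constant factors, and it treats one hidden layer.
It does not reprove the further results of \cite{Treisman} on jet schemes and deeper networks, or those of \cite{Aoyagi24}.
None of these is needed for the Main Theorems.

Finally, we compare the two models.
The comparison in \cite[Section 5]{HS} uses $\lambda_1=(M+N)K/2$, so it requires $\rank B_0=K$ and in particular $K\leq N$.
For networks of equal width, \eqref{eq:sum} gives a comparison for every rank.

\begin{prop}[Comparison of CBM and Multitask]
\label{prop:compare}
In the setting of section \ref{sec:Main}, suppose $\gamma=1$, $H=K$, and $U_0V_0=[A_0B_0;B_0]$, so that the two true distributions coincide. Then
\[
\lambda_1-\lambda_2=\frac12\sum_{k\in\D}\max(0,\,k-P+H_0)\geq0.
\]
\end{prop}

\section{Conclusion}
\label{sec:Conclusion}
We derived the RLCTs and multiplicities of three-layered linear CBM and Multitask by elementary volume estimates.
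Through \eqref{eq:watanabe}, they give the asymptotic Bayesian generalization error and free energy.
For CBM, the threshold is half the rank of a quadratic form.
For Multitask, it is a sum with one term for each pivot of Gaussian elimination.
We leave open whether a similarly short separation of variables exists for deeper networks.

\appendix

\section{Singular Learning Theory}
\label{sec:Singular}
We write $f\asymp g$ if $C^{-1}g\leq f\leq Cg$ for some constant $C>0$.
For functions of $\eps$, this is required for all sufficiently small $\eps>0$.
For functions of a parameter, it is required on the set under consideration.
The following relation between volumes and poles is standard \cite{Watanabe}, and we include its proof for completeness.

\begin{lem}
\label{lem:pole}
In the setting of Definition \ref{def:rlct}, suppose that
\begin{equation}
\label{eq:vol}
\vol\{w\in\W\mid\KL(w)\leq\eps^2\}\asymp\eps^{2\lambda}(\log(1/\eps))^{m-1}
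\end{equation}
for some $\lambda>0$ and some integer $m\geq1$. Then the RLCT is $\lambda$ and the multiplicity is $m$.
\end{lem}

\begin{proof}
By \eqref{eq:vol}, $\KL>0$ almost everywhere. For $s>0$, Tonelli's theorem gives
\[
\int_\W\KL^{-s}\,dw=s\int_{-\infty}^{\infty}e^{s\tau}\vol\{\KL\leq e^{-\tau}\}\,d\tau.
\]
Fix a large $\tau_0$. The part over $\tau\leq\tau_0$ is at most $e^{s\tau_0}\vol\W$.
The rest is comparable to $s\int_{\tau_0}^\infty e^{-(\lambda-s)\tau}\tau^{m-1}d\tau$, which is finite for $s<\lambda$ and comparable to $(\lambda-s)^{-m}$ as $s\uparrow\lambda$.
Thus $\zeta$ is holomorphic for $\mathrm{Re}\,z>-\lambda$ and has a pole of order exactly $m$ at $-\lambda$.
\end{proof}

Multiplying $\eps$ by a positive constant changes the right side of \eqref{eq:vol} by a bounded factor.
Hence an estimate of this form is preserved when the function defining the sublevel set is replaced by a comparable one.
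We use this fact without further mention.

\section{Proofs of Claims}
\label{sec:Proof}
Let $|X|$ be the largest absolute value of an entry of $X$.
Dimensions may be zero, in which case an empty matrix has $|X|=0$ and $\mathbb{R}^0$ has volume one.
Let $E_r$ be the matrix, of the size required by the context, whose first $r$ diagonal entries are $1$ and whose other entries are $0$.
For integers $p\geq0$ and $k\geq1$, put
\[
g_{p,k}(\eps)=\begin{cases}\eps^{\min(p,k)}&(p\neq k),\\ \eps^{k}\log(1/\eps)&(p=k).\end{cases}
\]
For fixed $\alpha>0$, splitting the range at $t=\eps/\alpha$ shows that
\begin{equation}
\label{eq:one}
\int_0^\alpha t^{k-1}\min(\alpha,\eps/t)^p\,dt
\asymp\eps^k+\eps^p\int_{\eps/\alpha}^{\alpha}t^{k-1-p}\,dt
\asymp g_{p,k}(\eps).
\end{equation}

\begin{lem}
\label{lem:key}
Let $P,H,N\geq r\geq0$ be integers. For every compact neighborhood $\W$ of $(E_r,E_r)$ in $\mathrm{M}(P,H)\times\mathrm{M}(H,N)$,
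\[
\vol\{(U,V)\in\W\mid|UV-E_r|\leq\eps\}\asymp
f_{P,H,N,r}(\eps):=\eps^{r(P+N-r)}\prod_{j=r+1}^{\min(H,N)}g_{P-r,\,H+N+1-2j}(\eps).
\]
\end{lem}

\begin{proof}
We use induction on $\min(H,N)$.
If it is zero, then $r=0$ and $|UV-E_r|=0$, so both sides are positive constants.
Let $H,N\geq1$.

\medskip\noindent
\emph{(1) Elimination.}
Whenever $t=V_{11}\neq0$, we can write uniquely
\[
V=L\begin{pmatrix}t&0\\0&V'\end{pmatrix}R,\qquad
UL=(u,\ \widetilde U),\qquad
L=\begin{pmatrix}1&0\\ \ell&I\end{pmatrix},\qquad
R=\begin{pmatrix}1&\rho\\0&I\end{pmatrix},
\]
with columns $u\in\mathbb{R}^P$ and $\ell\in\mathbb{R}^{H-1}$ and a row $\rho\in\mathbb{R}^{N-1}$. Explicitly,
\[
V=\begin{pmatrix}t&t\rho\\ t\ell&V'+t\ell\rho\end{pmatrix},\qquad U=(u-\widetilde U\ell,\ \widetilde U).
\]
This substitution is triangular in $(t,\ell,\rho,V',\widetilde U,u)$, and its Jacobian is $|t|^{H+N-2}$. Moreover,
\begin{equation}
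\label{eq:elim}
(UV-E_r)R^{-1}=(tu,\ \widetilde UV')-E_rR^{-1}.
\end{equation}
Where $\rho$ is bounded, so are $R$ and $R^{-1}$. There $|UV-E_r|$ is comparable to the norm of \eqref{eq:elim}.

\medskip\noindent
\emph{(2) The volume over a box.}
We define boxes in the new coordinates, and show that the set $\{|UV-E_r|\leq\eps\}$ has volume $\asymp f_{P,H,N,r}(\eps)$ within the image of any box.
The null set $t=0$ is ignored.

If $r=0$, a box is a closed cube of any radius $\alpha>0$ centered at the origin. On it, \eqref{eq:elim} gives
\[
|UV|\asymp\max\bigl(|tu|,\ |\widetilde UV'|\bigr).
\]
The integral of the Jacobian over a sublevel set of this maximum is a product.
The variables $(t,u)$ contribute $2^{P+1}$ times the integral \eqref{eq:one}, with $p=P$ and $k=H+N-1$.
The variables $(\widetilde U,V')$ are covered by the induction hypothesis, and $(\ell,\rho)$ contribute a constant.
So the volume is comparable to
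\[
g_{P,H+N-1}(\eps)\,f_{P,H-1,N-1,0}(\eps)=f_{P,H,N,0}(\eps).
\]

If $r\geq1$, write $\widetilde U=[a;U']$, where $a$ is the first row.
Since $E_rR^{-1}=\left(\begin{smallmatrix}1&-\rho\\0&E_{r-1}\end{smallmatrix}\right)$, the three blocks of \eqref{eq:elim} are
\[
\xi:=tu-(1,0,\ldots,0)^\top\in\mathbb{R}^P,\qquad
\eta:=\rho+aV'\in\mathbb{R}^{N-1},\qquad
U'V'-E_{r-1}.
\]
Use $(\xi,\eta)$ as coordinates in place of $(u,\rho)$. This multiplies the Jacobian by $|t|^{-P}$.
A box is now given by letting $t$ range over a compact neighborhood of $1$ in $\mathbb{R}\setminus\{0\}$, and $(\ell,a,\xi,\eta,U',V')$ over a closed cube centered at $(0,0,0,0,E_{r-1},E_{r-1})$.
On a box, $\rho$ is bounded, the Jacobian is $\asymp1$, and
\[
|UV-E_r|\asymp\max\bigl(|\xi|,\ |\eta|,\ |U'V'-E_{r-1}|\bigr).
\]
By the induction hypothesis, the volume is comparable to
\[
\eps^{P+N-1}f_{P-1,H-1,N-1,r-1}(\eps)=f_{P,H,N,r}(\eps).
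\]

\medskip\noindent
\emph{(3) From boxes to $\W$.}
The center of a box, taken with $t=1$ if $r\geq1$, is mapped to $(E_r,E_r)$.
By continuity, a small box is mapped into $\W$. This proves the lower bound.

For the upper bound, enlarge $\W$ to a cube $\{|U|,|V|\leq\beta\}$.
Permuting the hidden units, that is, the columns of $U$ together with the rows of $V$, preserves this cube, its measure, and $UV$.

If $r=0$, we may also permute the columns of $V$, since this preserves $|UV|$.
At the cost of a factor $HN$ in volume, we may therefore assume $|t|=|V|>0$.
Then $|\ell|,|\rho|\leq1$, $|t|,|\widetilde U|\leq\beta$, $|V'|\leq2\beta$, and $|u|\leq H\beta$.

If $r\geq1$ and $|UV-E_r|\leq\eps\leq1/2$, then $(UV)_{11}\geq1/2$.
So some entry of the first column of $V$ has absolute value at least $1/(2H\beta)$.
At the cost of a factor $H$, we may assume that this entry is $t$.
Then $1/(2H\beta)\leq|t|\leq\beta$, and hence all the new coordinates are bounded.

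In both cases the remaining set lies in the image of one box that does not depend on $\eps$, and (2) gives the upper bound.
\end{proof}

The KL divergence between normal distributions with covariance $\gamma^{-1}I$ is $\gamma/2$ times the squared distance between their means.
Also, $\int\lVert Xx\rVert^2q'(x)\,dx=\tr(X\mathscr{X}X^\top)\asymp\lVert X\rVert^2$, because $\mathscr{X}$ is positive definite. Therefore
\begin{equation}
\label{eq:kl}
K_1\asymp\lVert AB-A_0B_0\rVert^2+\lVert B-B_0\rVert^2,\qquad
K_2\asymp\lVert UV-U_0V_0\rVert^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cbm}]
The matrices $AB-A_0B_0$ and $(A-A_0)B_0$ differ by $A(B-B_0)$, and $A$ is bounded on $\W$. Hence
\[
K_1\asymp\lVert(A-A_0)B_0\rVert^2+\lVert B-B_0\rVert^2.
\]
The right side is a positive semidefinite quadratic form in $(A-A_0,B-B_0)$, of rank $d_1=M\rank B_0+NK$.
After a linear change of variables it is a sum of $d_1$ squared coordinates.
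Thus $\vol\{K_1\leq\eps^2\}\asymp\eps^{d_1}$, and Lemma \ref{lem:pole} gives $\lambda_1=d_1/2$ and $m_1=1$.
If $\rank B_0=K$, the form is positive definite, so $K_1$ has a unique zero and a positive definite Hessian there.
Otherwise, $K_1$ vanishes on a line through $(A_0,B_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
Put $r=H_0$. Both $U_0$ and $V_0$ have rank $r$, so there are invertible matrices $S_1,S_2$ with $S_1U_0=E_r$ and $V_0S_2=E_r$.
The linear isomorphism $(U,V)\mapsto(S_1U,VS_2)$ sends the true parameter to $(E_r,E_r)$.
In the new variables, \eqref{eq:kl} reads $K_2\asymp|UV-E_r|^2$.
Lemmas \ref{lem:key} and \ref{lem:pole} now give \eqref{eq:sum}.

It remains to evaluate the sum. Put $\bar P=P-r$, $\bar H=H-r$, and $\bar N=N-r$. The set
\[
\D=\{\bar H+\bar N-1,\ \bar H+\bar N-3,\ \ldots,\ |\bar H-\bar N|+1\}
\]
has $\min(\bar H,\bar N)$ elements, and their sum is $\bar H\bar N$.

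Cases 3 and 4 are $\bar P<\bar N-\bar H$ and $\bar P<\bar H-\bar N$, respectively.
Every $k\in\D$ then exceeds $\bar P$, so $m_2=1$, and the sum in \eqref{eq:sum} is $\bar P\bar H$ or $\bar P\bar N$.
This gives $2\lambda_2=HP+r(N-H)$ or $2\lambda_2=NP$.

For the other cases, use $\min(\bar P,k)=k-\max(0,k-\bar P)$ to rewrite \eqref{eq:sum} as
\begin{equation}
\label{eq:excess}
2\lambda_2=HN+r(P-H)-\sum_{k\in\D}\max(0,k-\bar P).
\end{equation}
Let $e=\bar H+\bar N-\bar P=H+N-P-r$. The numbers $k-\bar P$ are $e-1,e-3,\ldots$, with $\min(\bar H,\bar N)$ terms.
Case 2 is $e<0$. All these numbers are then negative, which gives the claim.
Case 1 is $0\leq e\leq2\min(\bar H,\bar N)$. The list then contains every nonnegative term of the progression, and $e\equiv\delta\pmod2$.
Zero occurs exactly when $e$ is odd, so $m_2=1+\delta$. The positive terms add up to $(e^2-\delta)/4$, so
\begin{align*}
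8\lambda_2&=4HN+4r(P-H)-(H+N-P-r)^2+\delta\\
&=2(H+r)(N+P)-(N-P)^2-(H+r)^2+\delta.\qedhere
\end{align*}
\end{proof}

This completes the proofs of the Main Theorems. We turn to the two supplementary claims.

\begin{proof}[Proof of Theorem \ref{thm:expand}]
Let $T$ be the surjective linear map on $\mathbb{R}^M$ that keeps the Gaussian coordinates, subtracts the last logit of the categorical block from its other logits, and drops that last logit.
If there is no such block, let $T=I$.
(Logit differences are also used in \cite{Aoyagi25}.)
Put $\widehat T=\mathrm{diag}(T,I_K)$.
Given $x$, each model is a minimal exponential family with natural parameter $\Theta x$.
Up to fixed positive factors in the rows, $\Theta=[TAB;B]$ for CBM and $\Theta=\widehat TUV$ for Multitask.
The Hessian of the log partition function $\psi$ is the covariance of the sufficient statistic.
For these families it is continuous, bounded, and positive definite.

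Let $\Theta_0$ be the true value. By Taylor's formula, the KL divergence is $Q_\Theta(\Theta-\Theta_0)$, where
\[
Q_\Theta(X)=\int q'(x)\int_0^1(1-\tau)\,(Xx)^\top\,\nabla^2\psi\bigl((\Theta_0+\tau(\Theta-\Theta_0))x\bigr)\,Xx\;d\tau\,dx.
\]
This quadratic form in $X$ is positive definite because $\mathscr{X}$ is, and it is continuous in $\Theta$ by dominated convergence.
By compactness, the KL divergence is $\asymp\lVert\Theta-\Theta_0\rVert^2$ on $\W$.
This is \eqref{eq:kl} with $TA$ and $\widehat TU$ in place of $A$ and $U$.
Complete their entries to a linear coordinate system.
The extra coordinates affect the volume estimates only by constants, since $\W$ lies between two cubes centered at the true parameter.

Finally, $\rank\widehat TU_0V_0=H_0$.
Otherwise we could factor this matrix through fewer hidden units and lift the left factor through the surjection $\widehat T$, contrary to the minimality of $H_0$.
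The two preceding proofs therefore apply with $\rank T$ in place of $M$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
Here $r=H_0=\rank[A_0B_0;B_0]=\rank B_0$.
Hence $HN+r(P-H)=KN+rM=2\lambda_1$, and the claim is the identity \eqref{eq:excess}, which holds in all cases.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aoyagi24}
Miki Aoyagi.
\newblock Consideration on the learning efficiency of multiple-layered neural networks with linear units.
\newblock {\em Neural Networks}, 172:106132, 2024.

\bibitem{Aoyagi25}
Miki Aoyagi.
\newblock Singular learning coefficients and efficiency in learning theory.
\newblock arXiv:2501.12747, 2025.

\bibitem{AW}
Miki Aoyagi and Sumio Watanabe.
\newblock Stochastic complexities of reduced rank regression in Bayesian estimation.
\newblock {\em Neural Networks}, 18(7):924--933, 2005.

\bibitem{Atiyah}
Michael F. Atiyah.
\newblock Resolution of singularities and division of distributions.
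\newblock {\em Communications on Pure and Applied Mathematics}, 23(2):145--150, 1970.

\bibitem{GVL}
Gene H. Golub and Charles F. Van Loan.
\newblock {\em Matrix Computations}.
\newblock Johns Hopkins University Press, 4th edition, 2013.

\bibitem{HS}
Naoki Hayashi and Yoshihide Sawada.
\newblock Bayesian generalization error in linear neural networks with concept bottleneck structure and multitask formulation.
\newblock arXiv:2303.09154, 2023. All references are to the version of March 2023.

\bibitem{Koh}
Pang Wei Koh, Thao Nguyen, Yew Siang Tang, Stephen Mussmann, Emma Pierson, Been Kim, and Percy Liang.
\newblock Concept bottleneck models.
\newblock In {\em Proceedings of the 37th International Conference on Machine Learning}, pages 5338--5348, 2020.

\bibitem{LR}
Simon Pepin Lehalleur and Rich\'ard Rim\'anyi.
\newblock Geometry of the fibers of the multiplication map of deep linear neural networks.
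\newblock arXiv:2411.19920, 2024.

\bibitem{Tian}
Jiahua Tian.
\newblock Small-ball asymptotics of Gaussian matrix products: Open Fermi shells and the Grassmannian.
\newblock arXiv:2611.22414, 2026.

\bibitem{Treisman}
Zachary Treisman.
\newblock Arcs, varieties of complexes, and the learning coefficient of reduced-rank regression.
\newblock arXiv:2612.21638, 2026.

\bibitem{Watanabe}
Sumio Watanabe.
\newblock {\em Algebraic Geometry and Statistical Learning Theory}.
\newblock Cambridge University Press, 2009.

\bibitem{Xu}
Yiran Xu, Xiaoyin Yang, Lihang Gong, Hsuan-Chu Lin, Tz-Ying Wu, Yunsheng Li, and Nuno Vasconcelos.
\newblock Explainable object-induced action decision for autonomous vehicles.
\newblock In {\em Proceedings of the IEEE/CVF Conference on Computer Vision and Pattern Recognition}, pages 9523--9532, 2020.

\bibitem{YB}
Sheng Yang and Jean-Claude Belfiore.
\newblock Diversity-multiplexing tradeoff of double scattering MIMO channels.
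\newblock arXiv:cs/0603124, 2006.

\end{thebibliography}

\end{document}
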